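\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of the Convergence of Implicit Gradient Descent\\
for Two-Layer Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
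\maketitle

\begin{abstract}
Xu, Du, Kong, Shan, Huang and Li proved that implicit gradient descent (IGD)
trains a sufficiently wide two-layer physics-informed neural network (PINN) to
zero loss at a linear rate. We give a short, self-contained proof of their
theorem. Its main observation is that the least eigenvalue of the Gram matrix
obeys a one-sided perturbation bound in the Euclidean norm, however far
individual neurons move. As a result, the proof needs no recursion for the
residuals, no control of single neurons during training, and no concentration
inequality for heavy-tailed sums. It also yields more: the contraction factor is
squared, and the required width is independent of the learning rate and, up to
logarithms, the square root of the previous one.
\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a partial
differential equation (PDE) by fitting a network to the equation and its boundary
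data at finitely many points. The resulting least-squares loss $L$ is non-convex
and often stiff, which forces gradient descent (GD) to take small steps. Li, Chen
and Huang \cite{Li} therefore proposed to train PINNs by implicit gradient
descent (IGD), which evaluates the gradient at the new iterate.

The convergence of this method was established by Xu et al.\
\cite[Theorem 3.1]{Xu} for a two-layer network of width $m$ and the heat equation
in $d$ space dimensions. Let $n$ be the number of samples, $\eta>0$ the learning
rate and $\lambda_0$ the least eigenvalue of the limiting Gram matrix. Their
theorem states that, with probability at least $1-\delta$, the loss after $k$
steps satisfies
\begin{equation}\label{eq:oldrate}
L(k)\le\Big(1+\frac{\eta\lambda_0}{2}\Big)^{-k}L(0)\qquad\text{for all }k,
\end{equation}
provided that\footnote{This is the condition derived at the end of the proof in
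\cite{Xu}. In display (3.25) of that paper the first comma is missing. This is a
misprint: without the comma the bound tends to zero with $\eta$, and would admit
networks with fewer parameters than samples.}
\begin{equation}\label{eq:oldwidth}
m=\Omega\left(\frac{d^8}{\lambda_0^2}\log\frac n\delta\,
\max\left\{\eta^4d^2\log\frac n\delta,\
\frac1{\lambda_0^2}\log^2\frac m\delta,\
\frac{\eta^2}{\lambda_0^2}\log^6\frac m\delta\,\log\frac n\delta\right\}\right).
\end{equation}

The proof in \cite{Xu} has nine lemmas, and much of its length has one cause.
Since the loss contains derivatives of the network, the Jacobian grows
quadratically in the weights. It is therefore not globally Lipschitz, and the
entries of the Gram matrix have heavy tails. The first problem is met by an
induction that keeps every neuron near its initial value, and the second by
concentration inequalities for sub-Weibull variables. In this paper we show that
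both can be avoided.

\subsection{Contributions}

\begin{itemize}
\item We prove a lower bound for the least eigenvalue of the Gram matrix that is
valid on the whole parameter space (Lemma~\ref{lem:stable}). Each neuron adds a
positive semidefinite term to this matrix, so a neuron that moves far can at
worst lose its own contribution. It then suffices to bound the Euclidean length
of the trajectory, which a known argument for proximal steps does in a few lines.

\item We estimate the Gram matrix at a nearby reference point rather than at the
initialization (Lemma~\ref{lem:reference}). By Markov's inequality, good
reference points have Gaussian measure at least $1/2$. Hence, with probability
$1-\delta$, one of them lies within distance
$\mathcal O(\sqrt{\log(2/\delta)})$ of the initialization. The same perturbation
bound thus handles both the randomness and the training.

\item We obtain \eqref{eq:oldrate} with exponent $-2k$, for all $\eta>0$
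simultaneously, when $m=\Omega((d+\log m)^4\lambda_0^{-2}\log(2/\delta))$. This
condition follows from \eqref{eq:oldwidth}. We also include a short proof that
$\lambda_0>0$, a fact that \cite{Xu} imports from \cite{XuNGD}.
\end{itemize}

\subsection{Related Work}

\textbf{Gradient Descent:} The analysis of wide networks through their Gram
matrices originates in \cite{Jacot,Du}. Oymak and Soltanolkotabi \cite{OS1,OS2}
bound the least singular value of the Jacobian on a Euclidean ball around the
initialization, and show that the trajectory is too short to leave the ball; see
also Chatterjee \cite{Chatterjee}. We follow this plan. For regression with a
smooth activation, it rests on a global Lipschitz bound for the Jacobian.

\medskip\noindent
\textbf{Proximal Point Method:} IGD is the proximal point method. Bolte,
Daniilidis, Ley and Mazet \cite[Section 3.4]{BDLM} bound the length of a proximal
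step by viewing it as a projection onto a sublevel set. Dello Schiavo, Maas and
Pedrotti \cite[Theorem 1.6 and Corollary 1.7]{DMP} prove confinement and linear
convergence in metric spaces from a condition on a ball around the starting
point, using a lemma of Ioffe \cite{Ioffe}. Our Lemma~\ref{lem:igd} is a smooth,
finite-dimensional version of their result, and its idea is theirs. We prove it
directly, by the penalization that underlies Ekeland's principle \cite{Ekeland}.

\medskip\noindent
\textbf{PINNs:} The closest work is \cite{Xu}, whose proof is the only one we
know for IGD. Convergence has also been proved for GD \cite{GGN,Lyu}, natural
gradient descent \cite{XuNGD}, stochastic gradient descent \cite{JinWu} and Adam
\cite{Gao}. The authors of \cite{XuNGD} note that Euclidean stability of the
Jacobian, as used for regression, does not carry over to PINNs, and they work
neuron by neuron instead. Lyu \cite{Lyu} uses a Euclidean perturbation bound for
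a bounded initialization, but must still keep each neuron in a fixed ball.
Positivity of the limiting Gram matrix is studied in \cite{GGN,XuNGD,Lyu}, among
others. Our proof of it reduces ridge functions to polynomials by
differentiation. This device is classical \cite{Pinkus}, and \cite{Lyu} uses it
for PINNs with biases.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm
of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ the Frobenius
norm. Both $X\lesssim Y$ and $Y=\Omega(X)$ mean $X\le CY$. The constant $C$ may
change from line to line. As in \cite{Xu}, it depends only on the activation
function and on bounds for the data $f$ and $g$.

\section{Preliminaries}

The setting is that of \cite{Xu}. For a bounded open set $\Omega\subset\R^d$ and
bounded functions $f,g$, consider
\[
\partial_0u-\Delta u=f\ \text{ in }(0,T)\times\Omega,\qquad
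u=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega).
\]
Here $\bx=(x_0,\dots,x_d)$, the time variable is $x_0$, and $\Delta$ acts on
$x_1,\dots,x_d$. We assume $\|\bx\|\le1$ on $[0,T]\times\bar\Omega$. The network
and its initialization are
\[
u(\bx;\bw)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\bw_r^T\bx),\qquad
\bw_r(0)\sim\mathcal N(\bm0,\bm I_{d+1}),\quad a_r\sim \mathrm{Unif}\{-1,1\},
\]
with all variables independent. Only $\bw=(\bw_1,\dots,\bw_m)\in\R^{m(d+1)}$ is
trained.

\begin{assumption}\label{as:act}
The function $\sigma$ is real analytic on $\R$ and is not a polynomial, and
$\sigma,\sigma',\sigma'',\sigma'''$ are Lipschitz.
\end{assumption}

This is Assumption 2.1 of \cite{Xu} without its condition on the derivatives of
$\sigma$ at $+\infty$, which we do not need.

Let $\bz_1,\dots,\bz_{n_1}$ be the interior samples and
$\bz_{n_1+1},\dots,\bz_n$ the initial and boundary samples, where $n=n_1+n_2$ and
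$n_1,n_2\ge1$. Define linear functionals $\cT_i$ and a vector $\bm b\in\R^n$ by
\[
\begin{aligned}
\cT_iu&=n_1^{-1/2}(\partial_0u-\Delta u)(\bz_i),
 & b_i&=n_1^{-1/2}f(\bz_i) &&(i\le n_1),\\
\cT_iu&=n_2^{-1/2}u(\bz_i),
 & b_i&=n_2^{-1/2}g(\bz_i) &&(i>n_1).
\end{aligned}
\]
Note that $\|\bm b\|\lesssim1$. For a single weight $\bth\in\R^{d+1}$, put
\[
\varphi_i(\bth)=\cT_i\big[\bx\mapsto\sigma(\bth^T\bx)\big],\qquad
\bphi=(\varphi_1,\dots,\varphi_n)^T,\qquad
\bP=[\nabla\varphi_1,\dots,\nabla\varphi_n].
\]
The residual vector and the empirical loss are
\begin{equation}\label{eq:loss}
\bR(\bw)=\frac1{\sqrt m}\sum_{r=1}^m a_r\bphi(\bw_r)-\bm b,\qquad
L(\bw)=\frac12\|\bR(\bw)\|^2.
\end{equation}
The Gram matrix of the gradients $\nabla R_1,\dots,\nabla R_n$ and its mean at
initialization are
\begin{equation}\label{eq:gram}
\bG(\bw)=\frac1m\sum_{r=1}^m\bP(\bw_r)^T\bP(\bw_r),\qquad
\bG^\infty=\E_{\bth\sim\mathcal N(\bm0,\bm I)}\,\bP(\bth)^T\bP(\bth).
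\end{equation}
We set $\lambda_0=\lmin(\bG^\infty)$. By the chain rule,
$\|\nabla L\|^2=\bR^T\bG\bR$.

For a learning rate $\eta>0$, IGD is the iteration \cite[(2.9)]{Xu}
\begin{equation}\label{eq:igd}
\bw(k+1)\in\operatorname*{arg\,min}_{\bw}\
\frac12\|\bw-\bw(k)\|^2+\eta L(\bw).
\end{equation}
A minimizer exists because $L$ is continuous and non-negative, and we allow any
choice of it. Each one satisfies $\bw(k+1)=\bw(k)-\eta\nabla L(\bw(k+1))$. Like
the proof in \cite{Xu}, ours uses both this equation and the minimizing property.
We abbreviate $L(k)=L(\bw(k))$.

We need one estimate on $\bphi$. Explicitly,
\[
\varphi_i(\bth)=
\begin{cases}
n_1^{-1/2}\big(\theta_0\,\sigma'(\bth^T\bz_i)
-(\theta_1^2+\dots+\theta_d^2)\,\sigma''(\bth^T\bz_i)\big),& i\le n_1,\\[2pt]
n_2^{-1/2}\sigma(\bth^T\bz_i),& i>n_1.
\end{cases}
\]
The first four derivatives of $\sigma$ are bounded,
$|\sigma(s)|\lesssim1+|s|$, and $\|\bz_i\|\le1$. So the product rule gives
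\begin{equation}\label{eq:growth}
\|\bphi(\bth)\|+\|\bP(\bth)\|_F
+\Big(\sum_{i=1}^n\|\nabla^2\varphi_i(\bth)\|^2\Big)^{1/2}
\lesssim1+\|\bth\|^2 .
\end{equation}
For a standard Gaussian $\bth$ we have $\E\|\bth\|^8\lesssim d^4$, and hence
\begin{equation}\label{eq:moments}
\E\|\bphi(\bth)\|^2\lesssim d^2,\qquad
\E\|\bP(\bth)\|_F^4\lesssim d^4,\qquad
\lambda_0\le\E\|\bP(\bth)\|_F^2\lesssim d^2.
\end{equation}

Finally, we quote two classical inequalities. Let $t>0$, let $\bm X$ be a
standard Gaussian vector of any dimension, and let $A$ be a closed set with
$\mathbb P(\bm X\in A)\ge1/2$. Then
\begin{equation}\label{eq:classical}
\mathbb P\Big(\Big|\sum_{r=1}^ma_r\Big|>t\sqrt m\Big)\le2e^{-t^2/2},\qquad
\mathbb P\big(\operatorname{dist}(\bm X,A)>t\big)\le e^{-t^2/2}.
\end{equation}
The first is Hoeffding's inequality \cite{Hoeffding} and the second is Gaussian
concentration of measure \cite{Borell,Ledoux}. The proofs use no other cited
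result.

\section{Main Results}

The theorem follows from four independent lemmas, all proved in the appendix. The
first says that $\lambda_0$ is positive. As usual, two vectors are called
parallel if they are linearly dependent.

\begin{lemma}\label{lem:positive}
Under Assumption~\ref{as:act}, if no two of $\bz_1,\dots,\bz_n$ are parallel,
then $\lambda_0>0$.
\end{lemma}

The second lemma is the only one that involves the algorithm. It reduces
convergence to a statement about one ball, whose radius does not depend on
$\eta$.

\begin{lemma}\label{lem:igd}
Let $\kappa>0$, and suppose that $\lmin(\bG(\bw))>\kappa^2$ on the ball
\[
U=\big\{\bw:\ \kappa\|\bw-\bw(0)\|\le\|\bR(\bw(0))\|\big\}.
\]
Then for every $\eta>0$, the iterates \eqref{eq:igd} converge to a zero of $L$
and satisfy $L(k)\le(1+\eta\kappa^2)^{-2k}L(0)$.
\end{lemma}

Within $U$ a single neuron may move far and make $\bG$ much larger. This does no
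harm, since we need only a lower bound. The third lemma provides one, with no
restriction on the displacement.

\begin{lemma}\label{lem:stable}
For any $\bv,\bw\in\R^{m(d+1)}$, with $M=\max_r(1+\|\bv_r\|^2)$ and
$\rho=\|\bw-\bv\|$,
\begin{align}
\sqrt{\lmin(\bG(\bw))}&\ge\sqrt{\lmin(\bG(\bv))}-\frac{CM\rho}{\sqrt m},
\label{eq:stableG}\\
\|\bR(\bw)\|&\le\|\bR(\bv)\|+C\Big(M\rho+\frac{\rho^2}{\sqrt m}\Big).
\label{eq:stableR}
\end{align}
\end{lemma}

The point $\bv$ need not be the initialization. Any good point nearby will do,
and the last lemma finds one.

\begin{lemma}\label{lem:reference}
Let $\delta\in(0,1)$ and $t=\sqrt{2\log(4/\delta)}$. If $\lambda_0>0$ and
$m\ge Cd^4/\lambda_0^2$ for a large enough $C$, then with probability at least
$1-\delta$ there is a point $\bv$ with $\|\bw(0)-\bv\|\le t$ and
\begin{equation}\label{eq:good}
\lmin(\bG(\bv))\ge\frac34\lambda_0,\qquad
\max_r(1+\|\bv_r\|^2)\lesssim d+\log m,\qquad
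\|\bR(\bv)\|\lesssim dt.
\end{equation}
\end{lemma}

Lemmas~\ref{lem:stable} and~\ref{lem:reference} verify the hypothesis of
Lemma~\ref{lem:igd} with $\kappa^2=\lambda_0/2$, which gives the theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:act} holds and that no two samples are parallel.
Then $\lambda_0>0$. Let $\delta\in(0,1)$ and
\begin{equation}\label{eq:width}
m\ge C_0\,\frac{(d+\log m)^4}{\lambda_0^2}\log\frac2\delta,
\end{equation}
where $C_0$ is a sufficiently large constant. With probability at least
$1-\delta$ over the initialization, for every $\eta>0$ the IGD iterates converge
to a global minimizer of $L$, and
\begin{equation}\label{eq:rate}
L(k)\le\Big(1+\frac{\eta\lambda_0}{2}\Big)^{-2k}L(0)
\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{Xu}. Clearly \eqref{eq:rate}
implies \eqref{eq:oldrate}. To compare the widths, let $C_*$ be the constant in
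\eqref{eq:oldwidth} and put $Y=d^4\lambda_0^{-2}\log(2/\delta)$. For $m,n\ge2$,
the middle term of \eqref{eq:oldwidth} alone gives $m\ge C_*(\log2)Y^2$. Since
$(1+\log m)^4\lesssim\sqrt m$,
\[
\frac{(d+\log m)^4}{\lambda_0^2}\log\frac2\delta
\le(1+\log m)^4\,Y\lesssim\frac{m}{\sqrt{C_*}}.
\]
Thus \eqref{eq:oldwidth} with a large enough constant implies \eqref{eq:width},
whatever the value of $\eta$.
\end{remark}

\begin{remark}
The two proofs compare as follows. Lemma~\ref{lem:igd} replaces the residual
recursion, the neuron-wise induction and the remainder estimates in
\cite[Lemmas 3.1 and 3.7--3.9]{Xu}, along with the final computation that absorbs
the remainders. Those steps are the source of the powers of $\eta$ in
\eqref{eq:oldwidth}. Lemmas~\ref{lem:stable} and~\ref{lem:reference} replace
\cite[Lemmas 3.3--3.6]{Xu}, each of which invokes a sub-Weibull inequality. We
take no union bound over samples or matrix entries, and after
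\eqref{eq:growth} no estimate distinguishes interior from boundary terms.
\end{remark}

\section{Conclusion and Discussion}

The convergence of IGD for wide two-layer PINNs follows from the minimizing
property of each step and a one-sided perturbation bound for the Gram matrix.
Apart from the positivity of $\lambda_0$, the PDE enters only through
\eqref{eq:growth}. The proof therefore applies to any linear problem with bounded
data for which \eqref{eq:growth} holds and $\lambda_0>0$. As in \cite{Xu}, the
subproblem \eqref{eq:igd} is assumed to be solved exactly, and the result
concerns the training loss only. We do not claim that the width \eqref{eq:width}
is optimal.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:positive}}
\begin{proof}
Suppose that $\bxi^T\bG^\infty\bxi=\E\|\bP(\bth)\bxi\|^2=0$, and put
$\cT=\sum_i\xi_i\cT_i$. By continuity $\bP\bxi\equiv0$, so
$\cT[\sigma(\bth^T\bx)]=\bxi^T\bphi(\bth)$ is constant in $\bth$. As $\sigma$ is
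analytic and not a polynomial, $\sigma^{(N)}(0)\ne0$ for some $N\ge3n$. Applying
$\partial_{\bth}^\alpha$ at $\bth=\bm0$, for any multi-index with $|\alpha|=N$,
gives $\sigma^{(N)}(0)\,\cT[\bx^\alpha]=0$. Hence $\cT$ annihilates all
homogeneous polynomials of degree $N$.

Fix $i$. For each $j\ne i$, choose a linear form $\ell_j$ with $\ell_j(\bz_j)=0$
and $\ell_j(\bz_i)=1$. Let $Q$ be a product of these forms in which each occurs
at least three times. For $j\ne i$, the functional $\cT_j$ has order at most two,
so it annihilates every polynomial multiple of $Q$.

If $i>n_1$, take $Q$ of degree $N$. Then $0=\cT Q=\xi_i/\sqrt{n_2}$. If
$i\le n_1$, the time coordinate $z_{i0}$ is positive, and
$\ell(\bx)=x_1-(z_{i1}/z_{i0})x_0$ vanishes at $\bz_i$. Take $Q$ of degree $N-2$.
Then $0=\cT[\ell^2Q]=-2\xi_i/\sqrt{n_1}$. Thus $\bxi=\bm0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:igd}}
\begin{proof}
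Put $F=\|\bR\|=\sqrt{2L}$ and $F_k=F(\bw(k))$. Since
$\|\nabla L\|^2=\bR^T\bG\bR$, on $U$ we have $\|\nabla L\|\ge\kappa F$, and
$\|\nabla F\|>\kappa$ wherever $F>0$. We show by induction on $k$ that
\begin{equation}\label{eq:length}
\kappa\|\bw(k+1)-\bw(k)\|\le F_k-F_{k+1}.
\end{equation}
Summing over the earlier steps gives $\kappa\|\bw(k)-\bw(0)\|\le F_0-F_k$.

Let $K$ be the closed ball with center $\bw(k)$ and radius
$\|\bw(k+1)-\bw(k)\|$. By \eqref{eq:igd}, $F\ge F_{k+1}$ on $K$, with strict
inequality in the interior. Let $\bv$ minimize $F(\bv)+\kappa\|\bv-\bw(k)\|$ over
$K$. Comparison with the center gives
\begin{equation}\label{eq:penalty}
\kappa\|\bv-\bw(k)\|\le F_k-F(\bv)\le F_k-F_{k+1},
\end{equation}
so $\bv\in U$ by the triangle inequality. If $\bv$ were interior to $K$, then
$F(\bv)>F_{k+1}\ge0$, and hence $\|\nabla F(\bv)\|>\kappa$. A short move along
$-\nabla F(\bv)$ would lower $F$ by more than it raises the penalty, contradicting
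the choice of $\bv$. So $\bv$ lies on the boundary of $K$, and \eqref{eq:penalty}
gives \eqref{eq:length}.

By \eqref{eq:length}, the trajectory has length at most $F_0/\kappa$, so it stays
in $U$ and converges. Moreover,
\[
F_k-F_{k+1}\ge\kappa\|\bw(k+1)-\bw(k)\|
=\kappa\eta\|\nabla L(\bw(k+1))\|\ge\eta\kappa^2F_{k+1}.
\]
Thus $F_k\le(1+\eta\kappa^2)^{-k}F_0$. Squaring gives the rate, and the limit is
a zero of $L$ by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Let $\rho_r=\|\bw_r-\bv_r\|$, and let $\bxi$ be a unit eigenvector for the least
eigenvalue of $\bG(\bw)$. We claim that for every $r\in[m]$,
\begin{equation}\label{eq:neuron}
\|\bP(\bv_r)\bxi\|\le\|\bP(\bw_r)\bxi\|+CM\rho_r,\qquad
\|\bphi(\bw_r)-\bphi(\bv_r)\|\lesssim M\rho_r+\rho_r^2.
\end{equation}
If $\rho_r\le1$, then $1+\|\bth\|^2\le3M$ on the segment from $\bv_r$ to $\bw_r$,
and both bounds follow from \eqref{eq:growth} and the mean value inequality. If
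$\rho_r>1$, then \eqref{eq:growth} gives directly
\[
\|\bP(\bv_r)\bxi\|\lesssim M\le M\rho_r,\qquad
\|\bphi(\bw_r)\|+\|\bphi(\bv_r)\|\lesssim M+\rho_r^2\le M\rho_r+\rho_r^2.
\]

Take the root mean square over $r$ in the first bound of \eqref{eq:neuron}. By
\eqref{eq:gram} and the triangle inequality in $\R^m$,
\[
\sqrt{\bxi^T\bG(\bv)\bxi}\le\sqrt{\bxi^T\bG(\bw)\bxi}+\frac{CM\rho}{\sqrt m},
\]
which implies \eqref{eq:stableG}. For \eqref{eq:stableR}, sum the second bound
over $r$ and use \eqref{eq:loss}, together with $\sum_r\rho_r\le\sqrt m\,\rho$
and $\sum_r\rho_r^2=\rho^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reference}}
\begin{proof}
By \eqref{eq:classical}, $|\sum_ra_r|\le t\sqrt m$ with probability at least
$1-\delta/2$. Fix such signs, and let $\bv$ be a standard Gaussian vector in
$\R^{m(d+1)}$. Independence of $\bv_1,\dots,\bv_m$, together with
\eqref{eq:moments} and $t\ge1$, gives
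\begin{align*}
\E\|\bG(\bv)-\bG^\infty\|_F^2&\le\frac1m\E\|\bP(\bv_1)\|_F^4\lesssim\frac{d^4}m,\\
\E\sum_re^{\|\bv_r\|^2/4}&=m\,2^{(d+1)/2},\\
\E\|\bR(\bv)+\bm b\|^2
&=\frac{(\sum_ra_r)^2}{m}\|\E\bphi(\bv_1)\|^2
+\E\|\bphi(\bv_1)-\E\bphi(\bv_1)\|^2\lesssim d^2t^2.
\end{align*}
Let $A$ be the closed set of points $\bv$ at which each of these three quantities
is at most six times its mean. By Markov's inequality, $A$ has Gaussian measure
at least $1/2$.

On $A$ we have $\|\bG(\bv)-\bG^\infty\|\le\lambda_0/4$, because
$m\ge Cd^4/\lambda_0^2$. We also have $\|\bv_r\|^2\le4\log(6m)+2(d+1)\log2$ for
all $r$, and $\|\bR(\bv)\|\lesssim dt$. So every point of $A$ satisfies
\eqref{eq:good}. Since $\bw(0)$ is independent of the signs,
\eqref{eq:classical} shows that $\operatorname{dist}(\bw(0),A)\le t$ with
conditional probability at least $1-\delta/4$. The two failure probabilities sum
to less than $\delta$.
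\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemma~\ref{lem:positive} gives $\lambda_0>0$. Put $B=d+\log m$,
$t=\sqrt{2\log(4/\delta)}$ and $\kappa=\sqrt{\lambda_0/2}$. The constants below
do not depend on $C_0\ge1$. Since $t^2\le4\log(2/\delta)$, condition
\eqref{eq:width} gives
\begin{equation}\label{eq:small}
\frac{B^2t}{\sqrt m}\le\frac{2\lambda_0}{\sqrt{C_0}}.
\end{equation}
By \eqref{eq:moments} we have $\lambda_0\lesssim B^2$, so in particular
$t\lesssim\sqrt m$.

For large $C_0$, Lemma~\ref{lem:reference} applies. We work on its event, which
does not involve $\eta$, and let $\bv$ be the point it provides. By
\eqref{eq:stableR},
\[
\|\bR(\bw(0))\|\lesssim dt+Bt+\frac{t^2}{\sqrt m}\lesssim Bt.
\]
Hence every $\bw$ in the ball $U$ of Lemma~\ref{lem:igd} satisfies
$\|\bw-\bv\|\le t+\|\bR(\bw(0))\|/\kappa\lesssim Bt/\sqrt{\lambda_0}$. By
\eqref{eq:stableG} and \eqref{eq:small},
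\[
\sqrt{\lmin(\bG(\bw))}
\ge\frac{\sqrt{3\lambda_0}}2-\frac{CB^2t}{\sqrt{m\lambda_0}}
\ge\Big(\frac{\sqrt3}2-\frac{2C}{\sqrt{C_0}}\Big)\sqrt{\lambda_0}>\kappa
\]
once $C_0$ is large enough. Lemma~\ref{lem:igd} completes the proof.
\end{proof}

\end{document}
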